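# Optimal D-RIP conditions of signal recovery with arbitrary frames via refined $l_1$-analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a tight frame $D$, Huang, Wang, Zhang and Wang proved stable recovery under the $D$-RIP condition $\delta_{ts}<t/(4-t)$, $0<t<4/3$. We remove the tightness assumption and find the exact bound. Let $D$ be any frame, let $\tilde D$ be any dual frame, and let $\kappa$ be the product of their upper frame bounds. For $0<t\le4/3$, signals with nearly $s$-sparse coefficients $\tilde D^*f$ are stably recovered if
$$\delta_{ts}<\frac{t}{t+2\kappa(2-t)} .$$
At equality, recovery can be impossible for every decoder. Our decoder refines $l_1$-analysis and, for fixed parameters, solves polynomially many convex programs. For every $\kappa>1$, plain $l_1$-analysis can fail strictly below the bound. We also extend the bound $\sqrt{(t-1)/t}$ to all frames.

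**AMS Classification (2020):** 94A12, 42C15, 90C25

## 1 Introduction

Compressed sensing seeks to reconstruct $f\in\mathbb R^N$ from
$$b=\Phi f+z,$$
where $\Phi\in\mathbb R^{M\times N}$ is known and $z$ is noise. Many signals are sparse only with respect to a frame, that is, a matrix $D\in\mathbb R^{N\times d}$ of rank $N$. A matrix $\tilde D$ with $D\tilde D^*=I$ is a dual frame. After rescaling, we assume throughout that the operator norms satisfy
$$\|D\|=1,\qquad \|\tilde D\|^2\le\kappa .$$
For the canonical dual $(DD^*)^{-1}D$, the least such $\kappa$ is the ratio of the frame bounds. A tight frame with $\tilde D=D$ has $\kappa=1$.

The $l_1$-analysis method is
$$\tilde f\in\arg\min_g\|\tilde D^*g\|_1\quad\text{subject to}\quad \Phi g-b\in\mathcal B. \tag{1.1}$$
We consider $\mathcal B_0(\varepsilon)=\{z:\|z\|_2\le\varepsilon\}$ and $\mathcal B_1(\zeta)=\{z:\|D^*\Phi^*z\|_\infty\le\zeta\}$. The noise level is $\nu=\varepsilon$ in the first case and $\nu=\sqrt s\,\zeta$ in the second.

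**Definition 1.1** ($D$-RIP [1]). The constant $\delta_k$ is the least $\delta\ge0$ such that
$$(1-\delta)\|Du\|_2^2\le\|\Phi Du\|_2^2\le(1+\delta)\|Du\|_2^2$$
for all $k$-sparse $u\in\mathbb R^d$. We write $\delta_{ts}=\delta_{\lceil ts\rceil}$ and always assume $ts>1$.

For $D=I$, the sharp conditions for (1.1) are $\delta_{ts}<\sqrt{(t-1)/t}$ for $t\ge4/3$, by Cai and Zhang [2], and $\delta_{ts}<t/(4-t)$ for $t<4/3$, by Zhang and Li [3]. The same bounds were recently obtained for the LASSO [4]. They were carried over to tight frames in [5, 6] and, for $0<t<4/3$, by Huang, Wang, Zhang and Wang [7, Theorem 3.1].

For general frames, the closest work we know is by Liu, Mi and Li [8]. Their conditions require a $D$-RIP of order above $4\kappa s$ for general duals and above $2\kappa s$ for the canonical dual. They therefore give nothing in the range of [7]. Other results for general frames modify the measurements or the isometry property [9, 10].

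We prove stable recovery for every frame and every dual under the condition
$$\delta_{ts}<\delta^*(t,\kappa):=\begin{cases}\dfrac{t}{t+2\kappa(2-t)},&0<t\le4/3,\\[3mm]\dfrac{1}{1+\kappa\big(\sqrt{t/(t-1)}-1\big)},&t>4/3.\end{cases}\tag{1.2}$$
At $\kappa=1$ these are the two bounds above. For $t\le4/3$ and every $\kappa$, no decoder of any cost admits a larger bound. In this range we also give a sufficient condition for (1.1) itself, which reduces to that of [7] at $\kappa=1$. We show that (1.1) attains (1.2) only when $\kappa=1$.

Section 2 contains the lemmas. The results are stated in Section 3 and proved in Section 4, and Section 5 concludes.

## 2 Some technical lemmas

Put $k=\lceil ts\rceil\ge2$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere, and $x_{[s]}$ keeps the $s$ largest entries of $x$ in magnitude. Set
$$\mathcal E(x)=\frac{\|x-x_{[s]}\|_1}{\sqrt s},\qquad \|x\|_\sharp=\|x\|_2+\frac{\|x\|_1}{\sqrt s}.$$
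For a symmetric matrix $P$, write $P(u,v)=\langle u,Pv\rangle$ and $P(u)=P(u,u)$. Call $P$ *admissible* if $0\le P(u)\le\|u\|_2^2$ for all $k$-sparse $u$. Such a matrix need not be positive semidefinite.

Let $c=2$ for $t\le4/3$ and $c=\sqrt{t/(t-1)}$ for $t>4/3$, and define
$$\Gamma(t)=\frac{c^2}{2t(c-1)}=\begin{cases}2/t,&t\le4/3,\\(1+c)/2,&t>4/3.\end{cases}$$
This function is continuous, and $\Gamma(t)\ge\max\{1,2/t\}$. For $0<\delta<1$ put
$$\lambda=\frac{1-\delta}{2\delta},\qquad a=1+\frac\lambda\kappa .$$
Then
$$\delta<\delta^*(t,\kappa)\iff a>\Gamma(t).\tag{2.1}$$

For real $n>0$ we use the $n$-support norm [11] in its variational form [12]:
$$\|w\|_{(n)}^2=\inf\Big\{\sum_{w_i\ne0}\frac{w_i^2}{\pi_i}:\ 0<\pi_i\le1,\ \sum_{w_i\ne0}\pi_i\le n\Big\}.$$
Taking $\pi_i$ constant, or $\pi_i=\min\{1,n|w_i|/\|w\|_1\}$, gives
$$\|w\|_{(n)}^2\le\max\Big\{1,\frac{\|w\|_0}{n}\Big\}\|w\|_2^2,\qquad \|w\|_{(n)}^2\le\|w\|_2^2+\frac{\|w\|_1^2}{n}.\tag{2.2}$$
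If the vectors $w^j$ have disjoint supports and $\sum_j n_j\le n$, then
$$\Big\|\sum_jw^j\Big\|_{(n)}^2\le\sum_j\|w^j\|_{(n_j)}^2.\tag{2.3}$$

**Lemma 2.1** (Cai and Zhang [2]). *If $\|x\|_\infty\le\alpha$ and $\|x\|_1\le s\alpha$, then $x$ is a convex combination of $s$-sparse vectors $v$ with $\operatorname{supp}v\subset\operatorname{supp}x$ and $\|v\|_\infty\le\alpha$.*

Part (iii) of the next lemma is the inequality underlying [3, 7]. We include a short proof.

**Lemma 2.2.** *Let $P$ be admissible.*

(i) *$P(w)\le\|w\|_{(k)}^2$ for all $w$.*

(ii) *$4|P(u,v)|\le\big\||u|+|v|\big\|_{(k-1)}^2$ for all $u,v$, with absolute values taken entrywise.*

(iii) *If $k=ts$, $t\le4/3$, and $u,v$ are $s$-sparse with disjoint supports, then $P(u,u+v)\le(3\|u\|_2^2+\|v\|_2^2)/(2t)$.*

**Proof.** Changing signs of coordinates preserves admissibility, so in (i) we may assume $w\ge0$.

In (ii) put $w=|u|+|v|$. We have $4P(u,v)=P(u+v)-P(u-v)$, and both $u\pm v$ lie in the box $\prod_i[-w_i,w_i]$. Since $P_{ii}\ge0$, the maximum of $P$ on this box is attained at a vertex. After sign changes that vertex is $w$. It therefore suffices to bound $P(w)-P(w')$ for $w'$ in the box.

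In both cases discard the coordinates with $w_i=0$, and fix weights $\pi_i$ allowed in the relevant norm. Put $\tau_i=w_i/\pi_i$, $Q=(\tau_iP_{ij}\tau_j)$, and
$$F(p,q)=Q(p)-Q(q)-\sum_i\tau_i^2p_i .$$
We bound $F$ by an exchange argument of the kind used in pipage rounding [13].

(i) Maximize $F(p,0)$ subject to $0\le p_i\le1$ and $\sum p_i\le k$. Choose a maximizer with $\|p\|_2$ largest. If two coordinates $i,j$ are fractional, let $\xi=e_i-e_j$. If only $i$ is fractional, then $\sum p_l<k$, and we let $\xi=e_i$.

For small $\epsilon$, both $p\pm\epsilon\xi$ are feasible. Both are maximizers because $Q(\xi)\ge0$, and one has larger norm, a contradiction. Thus $p$ is a $k$-sparse zero-one vector, and admissibility gives $F(p,0)\le0$. In particular $F(\pi,0)\le0$, which proves (i).

(ii) Maximize $F(p,q)$ subject to $|q_i|\le p_i\le1$ and $\sum p_i\le k-1$, again with $\|p\|_2$ largest. Call $i$ free if $q_i\ne0$ and $p_i<1$.

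Suppose $i\neq j$ are free and $q_i,q_j$ have the same sign $\sigma$. With $\xi=e_i-e_j$, the points $(p,q)\pm\epsilon(\xi,\sigma\xi)$ are feasible, and $F$ is affine on this line. This gives the same contradiction. Hence at most two indices are free.

If some index is free, then at most $k-2$ indices have $p_i=1$. If none is free, then $q$ has at most $k-1$ nonzero entries. In either case $q$ is $k$-sparse, so $F(p,q)\le F(p,0)\le0$. Evaluating $F$ at $p=\pi$, $q_i=w_i'/\tau_i$ proves (ii).

(iii) Here $s\ge2$. Place the two supports in disjoint sets of size $s$, padding $P$ with zeros if necessary. Let $u^{(i)}$ and $v^{(j)}$ be the restrictions to independent uniform subsets of sizes $i$ and $j$. Expanding gives
$$s^2\,\mathbb EP(u^{(i)})=i^2P(u)+i(s-i)\rho_u,\qquad \rho_u=\frac1{s-1}\sum_{l<l'}P(u_le_l-u_{l'}e_{l'})\ge0,$$
where the sum runs over the set chosen for $u$. The same formula holds for $v$.

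Let $i+j=k$ and $0\le j\le i\le s$. Apply the upper admissibility bound to $u^{(i)}+v^{(j)}$ and the lower bound to $(j/i)u^{(i)}-v^{(j)}$. Take expectations and subtract. The $\rho_v$ terms cancel and the remaining $\rho_u$ term is nonnegative, so
$$P(iu+jv)-j^2P(u-v)\le s(i\|u\|_2^2+j\|v\|_2^2).$$
After division by $k$ this reads
$$(k-2j)P(u)+2jP(u,v)\le\big((k-j)\|u\|_2^2+j\|v\|_2^2\big)/t .$$
The inequality is affine in $j$ and holds for $j=\lfloor k/4\rfloor$ and $j=\lceil k/4\rceil$. It therefore holds at $j=k/4$. ∎

The next lemma is the main new estimate. It bounds $P(h)$ by $\Gamma(t)\|h\|_2^2$ plus a term that the decoder will be able to make small.

**Lemma 2.3.** *Let $P$ be admissible, and let $t>0$ be any number and $S$ any index set with $t|S|\le k-1$. Let $J_0,\dots,J_m$ partition the indices, with $J_0$ possibly empty. Suppose that*

(a) *$\|h_{J_0\setminus S}\|_1\le\|h_{J_0\cap S}\|_1$;*

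(b) *for each $j\ge1$, $h$ has sum zero on $J_j$ and is constant on $J_j\setminus S$.*

*Then*
$$P(h)\le\Gamma(t)\|h\|_2^2+2P(\Omega h,\psi)\tag{2.4}$$
*for some $\Omega$ and $\psi$ with the following properties:*

- *$\Omega$ is diagonal, has entries in $[0,1]$, and is constant on each block;*
- *$\psi$ is constant on each $J_j$ with $j\ge1$, and $\psi_{J_0}=\mu h_{J_0\setminus S}$ for some $\mu\in[0,1]$;*
- *$\|\psi\|_\sharp\le2\|h\|_\sharp$.*

**Proof.** Write $\Gamma=\Gamma(t)$, $\theta=t(1-c^{-2})$ and $p_*=1/(t\Gamma)$. In both ranges of $t$,
$$\theta\le1,\quad \frac{1+c}{\theta}=2\Gamma,\quad \frac{c^2}{t}=2(c-1)\Gamma,\quad p_*=\frac{2(c-1)}{c^2}\le\frac12,\quad \frac1{p_*}-1\ge\frac t{c^2}.\tag{2.5}$$
Let $s_j=|J_j\cap S|$. For $j\ge1$ put $p_j=s_j/|J_j|$. Call $J_j$ *heavy* if $p_j\ge p_*$ and *light* otherwise. Define a vector $\psi^0$ and numbers $\alpha_j\in[1/2,1]$ as follows.

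| Block | $\psi^0$ on the block | $\alpha_j$ |
|---|---|---|
| $J_0$ | $h_{J_0\setminus S}$ | $1$ |
| light | the constant value of $h$ on $J_j\setminus S$ | $1-p_j$ |
| heavy | $0$ | $1/c$ |

More than half of a light block lies outside $S$, so $\|\psi^0\|_\sharp\le2\|h\|_\sharp$. Put $y=h-\psi^0$ and $w^j=(|h|+c\alpha_j|y|)_{J_j}$. If $s_j=0$, then $h$ and $w^j$ vanish on $J_j$. For the other blocks we claim that
$$\|w^j\|_{(ts_j)}^2\le4c\Gamma\alpha_j\|h_{J_j}\|_2^2.\tag{2.6}$$

On a heavy block, $w^j=2|h_{J_j}|$ and $|J_j|/(ts_j)\le\Gamma$. Thus (2.2) gives (2.6).

On the remaining blocks $y$ is supported in $S$. Use (2.3), assigning $\theta s_j$ to $J_j\cap S$ and $ts_j/c^2$ to $J_j\setminus S$. By (2.2), (2.5) and the Cauchy–Schwarz inequality, the part in $S$ contributes at most
$$2\Gamma\big(\|h_{J_j\cap S}\|_2^2+c\alpha_j^2\|y_{J_j}\|_2^2\big).\tag{2.7}$$

For $j=0$ this equals $2\Gamma(1+c)\|h_{J_0\cap S}\|_2^2$. By (a) and (2.2), the part outside $S$ contributes at most $\|h_{J_0\setminus S}\|_2^2+2\Gamma(c-1)\|h_{J_0\cap S}\|_2^2$. Adding the two proves (2.6) for $j=0$.

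For a light block write $p=p_j$ and $\alpha=1-p$. Let $\bar y$ be the mean of $y$ on $J_j\cap S$, and put $X=s_j\bar y^2$ and $Y=\|y_{J_j}\|_2^2-X\ge0$. By (b), $h=y-p\bar y$ on $J_j$. Hence
$$\|h_{J_j\cap S}\|_2^2=\alpha^2X+Y,\qquad \|h_{J_j}\|_2^2=\alpha X+Y .$$
By (2.5), $|J_j\setminus S|\ge ts_j/c^2$. So by (2.2) the part outside $S$ contributes at most $(c^2/t)\alpha^2X$. Together with (2.7), this gives
$$\|w^j\|_{(ts_j)}^2\le2\Gamma\big(2c\alpha^2X+(1+c\alpha^2)Y\big).$$
Since $p^2\le p_*/2\le1-1/c$, we have $1+c\alpha^2\le2c\alpha$. This completes the proof of (2.6).

We combine the blocks with the integral formula for the Lyapunov equation. Let $\Lambda$ be diagonal with value $\alpha_j$ on $J_j$, and let $\Omega_r=\exp(-r(\Lambda-I/2))$ for $r\ge0$. Apply Lemma 2.2(ii) to $\Omega_rh$ and $c\Lambda\Omega_ry$. By (2.3) and (2.6),
$$P(\Omega_rh,\Lambda\Omega_ry)\le\Gamma\langle\Omega_rh,\Lambda\Omega_rh\rangle .$$
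For any symmetric $Q$, differentiating $e^{-r}Q(\Omega_rh)$ shows that
$$Q(h)=2\int_0^\infty e^{-r}Q(\Omega_rh,\Lambda\Omega_rh)\,dr .$$
Take $Q=P-\Gamma I$ and use $h=y+\psi^0$. Then
$$P(h)-\Gamma\|h\|_2^2\le2\int_0^\infty e^{-r}P(\Omega_rh,\Lambda\Omega_r\psi^0)\,dr .$$
Since $e^{-r}dr$ is a probability measure, (2.4) holds with $\Omega=\Omega_r$ and $\psi=\Lambda\Omega_r\psi^0$ for some $r$. ∎

We now return to frames. Assume $\delta_{ts}\le\delta$ and $z\in\mathcal B$, and define
$$K=I+\lambda D^*D,\qquad P=K-\frac1{2\delta}D^*\Phi^*\Phi D,\qquad \mathcal F=\{\tilde D^*g:\Phi g-b\in\mathcal B\}.$$
The set $\mathcal F$ is closed and convex, and it contains $x^\circ=\tilde D^*f$. From now on, $C$ denotes constants that depend only on $t,\kappa,\delta$.

**Lemma 2.4.** *The matrix $P$ is admissible, and for all $u,v$,*
$$|P(u,v)|\le C\|u\|_\sharp\|v\|_\sharp.\tag{2.8}$$
*For $x\in\mathcal F$, $h=x-x^\circ$ and every $v$,*
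$$K(h)\ge a\|h\|_2^2,\qquad |K(h,v)-P(h,v)|\le C\nu\|v\|_\sharp.\tag{2.9}$$
*If moreover $\delta<\delta^*(t,\kappa)$, then*
$$\|x-x^\circ\|_\sharp\le C\big(\nu+\mathcal E(x)+\mathcal E(x^\circ)\big).\tag{2.10}$$

**Proof.** For $k$-sparse $u$,
$$\|u\|_2^2-P(u)=\frac{\|\Phi Du\|_2^2-(1-\delta)\|Du\|_2^2}{2\delta}\in\big[0,\|Du\|_2^2\big].$$
Since $\|D\|=1$, the matrix $P$ is admissible. Inequality (2.8) follows by homogeneity from Lemma 2.2(ii), (2.2) and $k-1\ge ts/2$.

Write $h=\tilde D^*g$. Then $Dh=g$, so $\|h\|_2^2\le\kappa\|Dh\|_2^2$ and $K(h)\ge a\|h\|_2^2$. Next,
$$K(h,v)-P(h,v)=\langle\Phi Dh,\Phi Dv\rangle/(2\delta).$$
For $\mathcal B_1(\zeta)$, use $\|D^*\Phi^*\Phi Dh\|_\infty\le2\zeta$. For $\mathcal B_0(\varepsilon)$, use $\|\Phi Dh\|_2\le2\varepsilon$ and $\|\Phi Dv\|_2^2=2\delta(K(v)-P(v))\le C\|v\|_\sharp^2$. This proves (2.9).

Finally, let $e=\mathcal E(x)+\mathcal E(x^\circ)$, $H=\|h\|_2$ and $h'=h-h_{[2s]}$. Then
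$$\|h'\|_1\le\sqrt s\,e,\qquad \|h'\|_2^2\le\|h'\|_\infty\|h'\|_1\le eH,\qquad \|h\|_\sharp\le3H+e .$$
By (2.9), Lemma 2.2(i), the triangle inequality and (2.2),
$$aH^2\le\Big(\sqrt{\Gamma(t)}\,H+\sqrt{eH+e^2/t}\Big)^2+C\nu(H+e).$$
Since $a>\Gamma(t)$, this forces $H\le C(\nu+e)$. ∎

## 3 Main results

### A. Bounded Noise

By (2.10), it suffices to find $x\in\mathcal F$ with small $\mathcal E(x)$. This is a nonconvex problem, and the decoder treats it by repeatedly halving $\mathcal E(x)$. It has two parameters, $\eta\in(0,1)$ and an integer $s_*$.

Given $x\in\mathbb R^d$ and a scale $R>0$, put $\ell=R/\sqrt s$. To *expand* $x$ means the following.

1. Let $J_-=\{i:|x_i|\le\eta\ell\}$, $J_+=\{i:|x_i|>\ell/\eta\}$ and $J_0=J_-\cup J_+$. Split $J=J_0^c$ into the nonempty level sets $J_1,\dots,J_m$ of $i\mapsto\lfloor x_i/(\eta^3\ell)\rfloor$. Thus $m\le4\eta^{-4}$.
2. Compute the *candidate*
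$$y=\arg\min_{w\in\mathcal F}\ \eta^{12}\ell\,\|w_{J_0}\|_1+\tfrac12\|w-x\|_2^2.\tag{3.1}$$
3. Let $V$ be spanned by the vectors $w$, $Kw$, $(Pw)_{J_1},\dots,(Pw)_{J_m}$, where $w$ runs over $y_{J_-},\mathbf 1_{J_1},\dots,\mathbf 1_{J_m}$. The *children* of $x$ are $y$ and the points $y\pm\eta^6Rv$, for $v$ in an orthonormal basis of $V$.

**Refined $l_1$-analysis.** If $s\ge s_*$, start from $x=\tilde D^*\tilde f$, where $\tilde f$ solves (1.1). While $R=\mathcal E(x)>\nu$, perform the following round:

- Expand $x$ and its descendants to depth $\lceil\eta^{-14}\rceil$, all at scale $R$.
- If some candidate has $\mathcal E(y)\le R/2$, replace $x$ by it. Otherwise stop.

If $s<s_*$, minimize $\|x_{T^c}\|_1$ over $\mathcal F$ for each $T$ of size $s$, and keep the best $x$. In both cases return $\hat f=Dx$.

Leaving large entries unpenalized, as in (3.1), is familiar from iterative support detection [14]. The search and its analysis borrow the energy decrement argument of weak regularity [15] and multicalibration [16].

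**Theorem 3.1.** *Fix $t>0$, $\kappa\ge1$ and $0<\delta<\delta^*(t,\kappa)$. There are $\eta$, $s_*$ and $C$, depending only on these three numbers, with the following property. Let $D,\tilde D$ be any dual frames with $\|D\|=1$ and $\|\tilde D\|^2\le\kappa$. Suppose that $\delta_{ts}\le\delta$ and $z\in\mathcal B$, where $\mathcal B$ is $\mathcal B_0(\varepsilon)$ or $\mathcal B_1(\zeta)$ and $\nu>0$. Then, for every $f$,*
$$\|\hat f-f\|_2\le\|\tilde D^*(\hat f-f)\|_\sharp\le C\Big(\nu+\frac{\|\tilde D^*f-(\tilde D^*f)_{[s]}\|_1}{\sqrt s}\Big).\tag{3.2}$$
*The decoder solves at most $C\log(2+\|\tilde D^*f\|_1/\nu)$ convex programs if $s\ge s_*$, and at most $d^{s_*}$ otherwise.*

**Remark 3.1.** For $t=1$ and $t=2$ the conditions are
$$\delta_s<\frac1{1+2\kappa},\qquad \delta_{2s}<\frac1{1+(\sqrt2-1)\kappa}.$$
For a general dual with $\kappa=\sqrt2$, Theorem 1 of [8] gives $\delta_{8s}<0.3104$ for (1.1). Theorem 3.1 allows $\delta_{8s}<0.911$.

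**Remark 3.2.** Each program is a second-order cone program of polynomial size, which we regard as solved exactly. The number of nodes in a round is independent of $s,d,M,N$, but it is very large. We make no claim that the decoder is practical in this form.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, let $z=0$ and let $\tilde D^*f$ be $s$-sparse. Run the decoder with $\mathcal B_0(\varepsilon)$, where $2C\varepsilon$ is less than every nonzero $|(\tilde D^*f)_i|$. Let $T$ index the $s$ largest entries of $\tilde D^*\hat f$. Then $f$ is the unique solution of the linear system $\Phi g=b$, $(\tilde D^*g)_{T^c}=0$.*

Indeed, (3.2) shows that $T$ contains the support. Uniqueness is (2.10) with $\nu=0$.

The next theorem concerns (1.1) without refinement.

**Theorem 3.2.** *Let $\tilde D$ be the canonical dual, let $0<t\le4/3$ with $ts$ an integer, and let $\delta_{ts}\le\delta\in(0,1)$. Put $a=1+\lambda/\kappa$ and $a'=1+\lambda$, where $\lambda=(1-\delta)/(2\delta)$. If*
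$$\sqrt{a+a'}+\sqrt a-\sqrt{a'}>\frac2{\sqrt t}\tag{3.3}$$
*and $z\in\mathcal B$, then every solution $\tilde f$ of (1.1) satisfies (3.2) in place of $\hat f$.*

**Remark 3.3.** At $\kappa=1$, condition (3.3) is exactly $\delta<t/(4-t)$, the condition of [7, Theorem 3.1]. For every $\kappa$, it holds when $\delta\le t/(t+2\kappa(4-t))$, because then $a\ge4/t$.

**Theorem 3.3.** *Let $0<t\le4/3$ and $\kappa\ge1$.*

(i) *Whenever $ts$ is an integer, there are an invertible $D$ with $\|D\|=1$ and $\|D^{-1}\|^2=\kappa$, a matrix $\Phi$ with $\delta_{ts}\le\delta^*(t,\kappa)$, and signals $f\ne f'$ such that $\Phi f=\Phi f'$ and both $D^{-1}f$ and $D^{-1}f'$ are $s$-sparse. Thus no decoder recovers both.*

(ii) *If $\kappa>1$, there is $\delta<\delta^*(t,\kappa)$ with the following property. For all large $s$ there are such a $D$, a matrix $\Phi$ with $\delta_{ts}\le\delta$, and a signal $f$ with $s$-sparse $D^{-1}f$ that does not solve (1.1) for $b=\Phi f$ and $\mathcal B=\{0\}$.*

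**Remark 3.4.** An invertible $D$ has only one dual, given by $\tilde D^*=D^{-1}$. So neither another dual nor $l_1$-synthesis avoids the failure in (ii).

### B. Gaussian Noise

Let $z\sim\mathcal N(0,\sigma^2I)$ and $d\ge2$. The columns of $D$ satisfy $\|\Phi D_i\|_2^2\le2$. A union bound therefore gives $z\in\mathcal B_1(\sigma\sqrt{8\log d})$ with probability at least $1-1/d$. Theorem 3.1 then yields the following result.

**Theorem 3.4.** *If $\delta_{ts}\le\delta$ with $0<\delta<\delta^*(t,\kappa)$, then refined $l_1$-analysis with $\mathcal B=\mathcal B_1(\sigma\sqrt{8\log d})$ satisfies*
$$\|\hat f-f\|_2\le C\big(\sigma\sqrt{s\log d}+\mathcal E(\tilde D^*f)\big)$$
*with probability at least $1-1/d$.*

## 4 Proofs of main results

**Proof of Theorem 3.1.** By (2.1) and continuity, choose $t'\in(0,t)$ with $\Gamma(t')<a$. Put $s_*=\lceil2/(t-t')\rceil$. We will take $\eta$ small. Until the last paragraph, the constants $C$ do not depend on $\eta$.

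The first inequality in (3.2) follows from $D\tilde D^*=I$ and $\|D\|=1$. If $s<s_*$, the decoder finds $x\in\mathcal F$ with $\mathcal E(x)\le\mathcal E(x^\circ)$, and (2.10) applies. So assume $s\ge s_*$.

*Claim.* If a round starts at a scale $R$ with $\nu+\mathcal E(x^\circ)\le\eta^3R$, then some candidate has $\mathcal E(y)\le R/2$.

By homogeneity we may take $R=1$, so that $\ell=1/\sqrt s$.

*Step 1: some candidate has error nearly orthogonal to $V$.* By (2.10), the root is within Euclidean distance $C$ of $x^\circ$. Starting there, move to a child as long as this lowers the squared distance to $x^\circ$ by at least $\eta^{13}$. The walk ends after at most $C\eta^{-13}<\eta^{-14}$ moves. Its last node $x$ satisfies $\|x-x^\circ\|_2\le C$, and every child $x'$ of $x$ satisfies
$$\|x'-x^\circ\|_2^2>\|x-x^\circ\|_2^2-\eta^{13}.\tag{4.1}$$

Let $y$, $V$ and the blocks be those of this node. Put
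$$h=y-x^\circ,\qquad \Delta=\ell\big(\|y_{J_0}\|_1-\|x^\circ_{J_0}\|_1\big).$$
Since $x^\circ\in\mathcal F$, strong convexity in (3.1) gives
$$\|h\|_2^2+\|y-x\|_2^2+2\eta^{12}\Delta\le\|x-x^\circ\|_2^2.\tag{4.2}$$
Separating the $s$ largest entries of $x^\circ$ gives $\Delta\ge-\|h\|_2-\mathcal E(x^\circ)$. Hence $\|h\|_2\le C$ and $\Delta\ge-C$. Now (4.2) and (4.1) with $x'=y$ yield
$$\Delta\le\eta,\qquad \|y-x\|_2\le C\eta^6.\tag{4.3}$$

For a basis vector $v$ of $V$, apply (4.1) to $y\pm\eta^6v$ and use (4.2):
$$\|h\|_2^2-2\eta^6|\langle h,v\rangle|+\eta^{12}>\|h\|_2^2-C\eta^{12}.$$
So $|\langle h,v\rangle|\le C\eta^6$. Since $\dim V\le(m+1)(m+2)\le C\eta^{-8}$, it follows that
$$|\langle h,v\rangle|\le C\eta^2\|v\|_2\qquad\text{for all }v\in V.\tag{4.4}$$

*Step 2: the index sets are small.* Let $S_0$ index the $s$ largest entries of $x^\circ$, and put
$$S_1=S_0\cup\{i:|x_i^\circ|>\eta\ell/2\},\qquad S=S_1\cup J_+ .$$
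Since $\mathcal E(x^\circ)\le\eta^3$, we have $|S_1\setminus S_0|\le2\eta^2s$ and
$$\|x^\circ_{S^c}\|_1\le\eta^3\sqrt s,\qquad \|x^\circ_{S^c}\|_2\le\eta^2.\tag{4.5}$$
On $J_+\setminus S_1$ we have $|x_i-x_i^\circ|\ge\ell/(2\eta)$. On $J\setminus S$ we have $|x_i-x_i^\circ|\ge\eta\ell/2$. Since $\|x-x^\circ\|_2\le C$,
$$|S|\le(1+C\eta^2)s,\qquad |J|\le Cs/\eta^2 .$$
For small $\eta$ it follows that $|S|\le2s$ and $t'|S|\le(t+t')s/2\le k-1$. Also,
$$\|v\|_\sharp\le C\eta^{-1}\|v\|_2\qquad\text{whenever }\operatorname{supp}v\subset J.\tag{4.6}$$

*Step 3: $h$ is close to a vector covered by Lemma 2.3.* We construct $\bar h$ satisfying (a) and (b) such that
$$\|h-\bar h\|_\sharp\le C\eta.\tag{4.7}$$

First consider $J$. Define $g_i=h_i$ on $J\cap S$ and $g_i=\eta^3\ell\lfloor x_i/(\eta^3\ell)\rfloor$ on $J\setminus S$. By (4.3) and (4.5),
$$\|g-h_J\|_2\le\eta^3\ell\sqrt{|J|}+\|y-x\|_2+\|x^\circ_{S^c}\|_2\le C\eta^2 .$$
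Obtain $\bar h_J$ from $g$ by subtracting its mean on each $J_j$. Then (b) holds. The subtracted vector is the orthogonal projection of $g$ onto the span of the $\mathbf 1_{J_j}$, which lies in $V$. By (4.4) and the last display, its Euclidean norm is at most $C\eta^2$. So (4.6) gives $\|(h-\bar h)_J\|_\sharp\le C\eta$.

Now let $Z=J_0\setminus S=J_-\setminus S$. From $\Delta\le\eta$ and (4.5),
$$\|y_Z\|_1\le\|x^\circ_{J_0}\|_1+\eta\sqrt s-\|y_{J_0\cap S}\|_1\le\|h_{J_0\cap S}\|_1+2\eta\sqrt s .$$
Put $\bar h=h$ on $J_0\cap S$ and $\bar h_Z=\beta y_Z$, where $\beta\in[0,1]$ is the largest value for which (a) holds. The vector $q=(1-\beta)y_Z$ has $\|q\|_1\le2\eta\sqrt s$. Since $|x_i|\le\eta\ell$ on $Z$,
$$\|q\|_2^2\le\langle q,y\rangle=\langle q,x\rangle+\langle q,y-x\rangle\le2\eta^2+C\eta^6\|q\|_2 .$$
Thus $\|q\|_\sharp\le C\eta$. As $(h-\bar h)_{J_0}=q-x^\circ_Z$, this and (4.5) prove (4.7).

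Conditions (a) and (b) imply $\|\bar h_{S^c}\|_1\le\|\bar h_S\|_1$. With $|S|\le2s$, this gives
$$\|\bar h\|_\sharp\le4\|\bar h\|_2\le C,\qquad \|h\|_\sharp\le4\|h\|_2+C\eta\le C.\tag{4.8}$$

*Step 4: the error is small.* Apply Lemma 2.3 to $\bar h$ with the parameter $t'$. We obtain $\Omega$ and $\psi$ with $\|\psi\|_\sharp\le C$, $\psi_{J_0}=\mu\beta y_Z$ and
$$P(\bar h)\le\Gamma(t')\|\bar h\|_2^2+2P(\Omega\bar h,\psi).\tag{4.9}$$

Put $\psi'=\psi+\mu\beta y_{J_-\cap S}$. It lies in the span of $y_{J_-},\mathbf 1_{J_1},\dots,\mathbf 1_{J_m}$. The vector $y_{J_-\cap S}$ is $2s$-sparse and has Euclidean norm at most $\sqrt2\,\eta+\|y-x\|_2$. Hence $\|\psi'-\psi\|_\sharp\le C\eta$.

Let $\omega_0$ be the value of $\Omega$ on $J_0$, with $\omega_0=0$ if $J_0$ is empty. By the definition of $V$,
$$v=\omega_0K\psi'+(\Omega-\omega_0I)P\psi'\in V .$$
By duality, (2.8) and (4.6) give $\|(P\psi')_J\|_2\le C/\eta$. Since $\|K\|\le1+\lambda$, we get $\|v\|_2\le C/\eta$. Moreover,
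$$P(\Omega h,\psi')=\langle h,v\rangle-\omega_0\big(K(h,\psi')-P(h,\psi')\big).$$
By (4.4) and (2.9), this is at most $C\eta$ in absolute value. Then (2.8) and (4.7) give $|P(\Omega\bar h,\psi)|\le C\eta$.

Combining this with (2.8), (2.9) and (4.7)–(4.9),
$$a\|h\|_2^2\le K(h)\le P(h)+C\eta\le\Gamma(t')\|h\|_2^2+C\eta .$$
Since $a>\Gamma(t')$, we obtain $\|h\|_2\le C\sqrt\eta$. By (4.8),
$$\mathcal E(y)\le\mathcal E(x^\circ)+\|h\|_\sharp\le C\sqrt\eta\le\tfrac12$$
for small $\eta$. This proves the claim.

Fix such an $\eta$. When the decoder stops, either $\mathcal E(x)\le\nu$ or, by the claim, $\mathcal E(x)<\eta^{-3}(\nu+\mathcal E(x^\circ))$. Since $x\in\mathcal F$ and $\tilde D^*\hat f=x$, inequality (2.10) gives (3.2). Initially $\mathcal E(x)\le\|\tilde D^*f\|_1$. Every round except possibly the last halves $\mathcal E(x)$, and the number of nodes in a round is bounded in terms of $\eta$. This gives the stated number of programs. ∎

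**Proof of Theorem 3.2.** Let $h=\tilde D^*(\tilde f-f)$, and let $T$ index its $s$ largest entries. Put $p=\|h_T\|_2$ and $r=p+2\mathcal E(x^\circ)$. From $\|x^\circ+h\|_1\le\|x^\circ\|_1$ and the triangle inequality,
$$\|h_{T^c}\|_1\le\|h_T\|_1+2\sqrt s\,\mathcal E(x^\circ)\le\sqrt s\,r .$$
Also $\|h_{T^c}\|_\infty\le r/\sqrt s$. By Lemma 2.1, $h_{T^c}$ is a convex combination of $s$-sparse vectors supported in $T^c$, each of Euclidean norm at most $r$. Hence $\|h\|_\sharp\le4r$, and Lemma 2.2 with (2.2) gives
$$P(h,h_T)\le2r^2/t,\qquad P(h)\le\|h\|_{(k)}^2\le4r^2/t.\tag{4.10}$$

For the canonical dual, $h$ lies in the range of $D^*$. This space is invariant under $K$, and the eigenvalues of $K$ on it lie in $[a,a']$. Every $\mu\in[a,a']$ satisfies $|\mu-\sqrt{aa'}|\le(\sqrt{a'}-\sqrt a)\sqrt\mu$. Therefore
$$\|Kh-\sqrt{aa'}\,h\|_2\le(\sqrt{a'}-\sqrt a)\sqrt{K(h)} .$$
Pair this vector with $h_T$, and use (2.9) and (4.10):
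$$\sqrt{aa'}\,p^2\le\frac{2r^2}t+C\nu r+(\sqrt{a'}-\sqrt a)\,r\sqrt{\frac{4r^2}t+C\nu r}.$$
Solving a quadratic inequality in $2/\sqrt t$ shows that (3.3) is equivalent to
$$\sqrt{aa'}>\frac2t+\frac2{\sqrt t}(\sqrt{a'}-\sqrt a).$$
Since $p=r-2\mathcal E(x^\circ)$, the last two displays force $r\le C(\nu+\mathcal E(x^\circ))$. ∎

**Proof of Theorem 3.3.** Let $x,q\in\mathbb R^d$ be unit vectors. Put $\beta=1-1/\kappa$, $G=I-\beta qq^*$ and $D=G^{1/2}$. Then $\|D\|=1$ and $\|D^{-1}\|^2=\kappa$. Let the rows of $\Phi/\sqrt{1+\delta}$ be an orthonormal basis of $(Dx)^\perp$. Then $\Phi Dx=0$ and
$$\|\Phi Du\|_2^2=(1+\delta)\Big(G(u)-\frac{G(x,u)^2}{G(x)}\Big).$$
The upper $D$-RIP bound is immediate. The lower bound is equivalent to
$$(1+\lambda)\frac{G(x,u)^2}{G(x)}+\beta\langle q,u\rangle^2\le\|u\|_2^2 .$$
By the Cauchy–Schwarz inequality, $\delta_k\le\delta$ therefore holds provided that, for all $i$,
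$$kW_i\le1,\qquad\text{where }W_i=(1+\lambda)\frac{(Gx)_i^2}{G(x)}+\beta q_i^2.\tag{4.11}$$
With $T=\{1,\dots,s\}$, the signals $f=Dx_T$ and $f'=-Dx_{T^c}$ have the same measurements. The value $\delta=\delta^*(t,\kappa)$ corresponds to $\lambda=\lambda_*:=\kappa(2-t)/t$.

(i) Take $d=2s$, $x=q=\mathbf 1/\sqrt{2s}$ and $\lambda=\lambda_*$. Then $W_i=(1+\lambda_*/\kappa)/(2s)=1/k$. Both $x_T$ and $x_{T^c}$ are $s$-sparse.

(ii) Let $d=(2+\epsilon)s$, and let $\xi_i=1$ on $T$ and $\xi_i=-1$ elsewhere. Take $x$ proportional to $\mathbf 1+\epsilon\xi$ and $q$ proportional to $\mathbf 1+\epsilon\chi\xi$, where $\chi=(1+\lambda_*)/(\lambda_*\beta)$. The two values taken by $sW_i$ are continuous functions of $(\epsilon,\lambda)$ that do not depend on $s$.

The mean of $\xi$ is $O(\epsilon)$. Hence
$$\sqrt d\,x_i=1+\epsilon\xi_i+O(\epsilon^2),\qquad \sqrt d\,q_i=1+\epsilon\chi\xi_i+O(\epsilon^2),\qquad \langle x,q\rangle=1+O(\epsilon^2).$$
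It follows that $G(x)=1/\kappa+O(\epsilon^2)$ and $\sqrt d\,(Gx)_i=1/\kappa+\epsilon\xi_i(1-\beta\chi)+O(\epsilon^2)$. At $\lambda=\lambda_*$,
$$dW_i=1+\frac{\lambda_*}\kappa+2\epsilon\xi_i(1+\lambda_*-\lambda_*\beta\chi)+O(\epsilon^2)=\frac2t+O(\epsilon^2).$$
So $tsW_i=1-\epsilon/2+O(\epsilon^2)$.

Fix a small $\epsilon_0>0$, and then $\lambda>\lambda_*$ close to $\lambda_*$, so that both values of $tsW_i$ are less than $1$. The corresponding $\delta$ is less than $\delta^*(t,\kappa)$. For all large $s$, condition (4.11) holds with $\epsilon=\lceil\epsilon_0s\rceil/s$, by continuity and because $k/(ts)\to1$.

Finally, $\|x_{T^c}\|_1=(1-\epsilon)\|x_T\|_1$. Thus $f'$ is feasible in (1.1) and has a smaller objective value than $f$. ∎

## 5 Conclusions

For $0<t\le4/3$, the $D$-RIP threshold for stable recovery with arbitrary frames and duals is exactly $t/(t+2\kappa(2-t))$. The tight frame bound of [7] is the case $\kappa=1$. Refined $l_1$-analysis works up to this threshold, and no decoder can be guaranteed to work at it. Plain $l_1$-analysis reaches it only when $\kappa=1$.

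We have not determined the exact threshold of plain $l_1$-analysis in this range for $\kappa>1$, and we do not claim that (1.2) is optimal for $t>4/3$. It would also be useful to attain (1.2) with a decoder of moderate cost and with explicit error constants.
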